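\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pg}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Optimal Sparsity of Topological Masks:\\ A Square-Root Law for Graph Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

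\begin{document}
\maketitle

\begin{abstract}
\emph{Topological masking} multiplies transformer attention entrywise by a function $\kappa(\W)$ of a normalised adjacency matrix. It takes linear time if the mask is replaced by a sparse matrix, or by dot products of sparse vectors such as graph random features. We determine how sparse these replacements can be, in the worst case over graphs. For a sparse matrix, we find the best operator-norm error up to a universal constant, for every continuous $\kappa$. For a product of $r\in\{1,2\}$ factors with $s$ nonzeros per token, we show that the expressible masks are the functions of bandwidth $(2r/\pi)\log s$ in the spectral variable $\operatorname{artanh}\lambda$, with a sharp constant. Hence features on both queries and keys need the \emph{square root} of the sparsity of a single matrix, until both reach the Monte Carlo rate. The lower bounds hold for all real factorisations, with no restriction on feature dimension, coefficient size or preprocessing. Random walks attain the upper bounds on every graph, at the cost of a logarithmic factor.
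\end{abstract}

\section{Introduction}\label{sec:intro}
When the tokens of a transformer are the nodes of a graph, a mask $\M$ can tell the attention mechanism which of them are related \citep{choromanski2022}. Linear attention never forms the attention matrix \citep{katharopoulos}, so the mask has to be applied implicitly. \citet{reid2024} do this with \emph{graph random features} (GRFs) \citep{choromanski2023,reid2023}. Each node sends out random walks and records them in a sparse vector. Dot products of these vectors estimate a power series in the adjacency matrix $\W$. With $s$ nonzeros per token, masked attention on $N$ tokens costs $\mathcal{O}(sN)$.

\pg{The price of a flexible mask}
The usefulness of this bound depends on $s$. \citet{reid2024} prove that a value independent of $N$ suffices to estimate any one mask entry, provided that a weighted sum of series coefficients stays bounded. This leaves much unexplained. The sum can grow with $N$ on irregular graphs, even on stars. Sharp spectral filters have no convergent power series at all. Nor is it clear whether features computed from the entire graph could be far sparser than those supplied by walks. We therefore ask: \emph{given a mask and a target accuracy, how many nonzeros per token are necessary and sufficient on general graphs?}

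\pg{One-sided and two-sided features}
GRFs come in two forms. In the symmetric form, queries and keys both send out walks, and the estimate is a product of two sparse matrices. In the asymmetric form used by \citet[App.~D]{reid2024}, only the queries do, and the estimate is a single sparse matrix. Those authors expect the symmetric form to have lower variance and leave this open. We compare the two forms by the best worst-case accuracy that each can reach.

\pg{Our contributions}
To our knowledge, these are the first matching upper and lower bounds on the sparsity of features for general spectral kernels. App.~\ref{app:related} compares them with earlier work.
\begin{enumerate}
\item We prove that if \emph{any} sparse factorisation approximates a kernel on all graphs, then the kernel is close to a power series with small coefficients (Thm.~\ref{thm:inverse}). For one factor, this determines the optimal error up to a universal constant (Cor.~\ref{cor:one}).
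\item We prove a bandwidth law with a sharp constant for both one and two factors (Thm.~\ref{thm:main}). The second factor exactly doubles the bandwidth.
\item We deduce the exact convergence exponent from the domain on which the kernel is holomorphic (Cor.~\ref{cor:exponent}). A single kink makes the cost exponential: the mask $|\W|$ needs $\exp((0.440\ldots+o(1))/(r\eps))$ nonzeros per token for error $\eps$, and this many suffice (Cor.~\ref{cor:kink}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
\pg{Masks and sparsity}
A graph has $N$ nodes, symmetric weights $a_{ij}\ge0$ and degrees $d_i=\sum_ja_{ij}>0$. Its normalised adjacency matrix $\W_{ij}=a_{ij}/\sqrt{d_id_j}$ has spectrum in $[-1,1]$. A \emph{kernel} is a continuous function $\kappa:[-1,1]\to\R$, and its mask is $\M=\kappa(\W)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Logarithms are natural.

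A matrix with $N$ rows is \emph{$s$-sparse} if it has at most $sN$ nonzero entries. For $s\ge1$, define
\begin{equation}
\err_1(\kappa,s)=\sup_{\text{graphs}}\ \inf_{\T}\|\kappa(\W)-\T\|,\qquad
\err_2(\kappa,s)=\sup_{\text{graphs}}\ \inf_{\bPhi,\bPsi}\|\kappa(\W)-\bPhi\bPsi^\top\|,
\end{equation}
where $\T,\bPhi,\bPsi$ are real and $s$-sparse. We call these masks \emph{one-sided} and \emph{two-sided}. The number of columns of $\bPhi$ and $\bPsi$ is arbitrary. Two-sided masks thus include GRFs, dense features of dimension $s$, and sums of sparse and low-rank matrices. Taking $\bPsi=\I$ gives $\err_2\le\err_1$.

\pg{Masked linear attention}
Let $\mathbf{A}_{ij}=\phi(\boldsymbol q_i)^\top\phi(\boldsymbol k_j)$. Tensoring the query features with the rows of $\bPhi$, and the key features with those of $\bPsi$, computes $(\mathbf A\odot\bPhi\bPsi^\top)\mathbf V$ in $\mathcal O(sN)$ time for fixed feature and value dimensions \citep{reid2024}. If the features $\phi$ have norm at most $1$, Schur's inequality gives
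\[
\|(\mathbf A\odot\mathbf\Delta)\mathbf V\|_F\le\|\mathbf\Delta\|\,\|\mathbf V\|_F
\]
for any mask error $\mathbf\Delta$. Equality holds for the all-ones $\mathbf A$ and a suitable $\mathbf V$. So the operator norm is exactly the worst error of unnormalised attention. It applies even when the queries, keys and values are trained after the mask is frozen.

\pg{Bandwidth}
Let $\mathcal B_b$ be the entire functions of exponential type at most $b$ that are bounded on $\R$. These are the bounded functions with Fourier transform supported in $[-b,b]$. Put
\begin{equation}
F(u)=\kappa(\tanh u),\qquad E_\kappa(b)=\min_{G\in\mathcal B_b}\ \sup_{u\in\R}|F(u)-G(u)|.
\end{equation}
The minimum is attained by a function that is real on $\R$. We use three classical facts \citep{akhiezer,timan}.
\begin{itemize}
\item[(B1)] If $G\in\mathcal B_b$, then $|G(x+iy)|\le e^{b|y|}\sup_\R|G|$.
\item[(B2)] A function that is holomorphic and bounded by $K$ on $|\Im u|<a$ is within $\mathcal O(Ke^{-ab})$ of $\mathcal B_b$, uniformly on $\R$.
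\item[(B3)] If $E_\kappa(b)=\mathcal O(e^{-ab})$, then $F$ has a bounded holomorphic extension to $|\Im u|<a'$ for every $a'<a$.
\end{itemize}
For $0<\theta\le1$, the map $\tanh$ sends the strip $|\Im u|<\pi\theta/4$ conformally onto the lens
\[
\Omega_\theta=\Big\{z:\Big|\arg\frac{1+z}{1-z}\Big|<\frac{\pi\theta}{2}\Big\}.
\]
The lens $\Omega_1$ is the unit disc.

\pg{Remainder of manuscript}
\textbf{Sec.~\ref{sec:series}} sparsifies power series and \textbf{Sec.~\ref{sec:inverse}} gives the converse. \textbf{Sec.~\ref{sec:law}} states the bandwidth law, and \textbf{Sec.~\ref{sec:alg}} the algorithm attaining it. \textbf{Sec.~\ref{sec:examples}} treats examples. The \textbf{Appendices} contain the full proofs and related work.

\section{Towards optimal topological masking}
\subsection{Power series as sparse masks}\label{sec:series}
For $g(\lambda)=\sum_{k\ge0}\alpha_k\lambda^k$, let $\|g\|_A=\sum_k|\alpha_k|$. If this is finite and $g$ is real, $g(\W)$ can be estimated as follows. From each node $i$, run $n$ independent walks with transition probabilities $a_{ij}/d_i$, choosing length $k$ with probability $|\alpha_k|/\|g\|_A$. A walk of length $k$ that ends at $j$ contributes
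\begin{equation}\label{eq:walk}
\frac{\|g\|_A\operatorname{sign}(\alpha_k)}{n}\cdot\frac{\sqrt{d_id_j}}{d_i+d_j}\,\big(\boldsymbol e_i\boldsymbol e_j^\top+\boldsymbol e_j\boldsymbol e_i^\top\big).
\end{equation}
Call the sum of these contributions $\widehat\X$. The following lemma combines standard tools; see App.~\ref{app:series}.

\begin{lemma}[Sparsifying a power series]\label{lem:series}
Let $\|g\|_A<\infty$. On every graph:
\begin{enumerate}
\item[(i)] For every $t>0$, some $t$-sparse $\X$ satisfies $\|g(\W)-\X\|\le C\|g\|_A/\sqrt t$, with $C$ universal. Complex $g$ is allowed, and $\X$ is real when $g$ is.
\item[(ii)] For real $g$ and $0<\eta\le1$, the estimate $\widehat\X$ is unbiased and $2n$-sparse, and
$\Pr(\|g(\W)-\widehat\X\|>\eta\|g\|_A)\le2Ne^{-n\eta^2/4}$.
\end{enumerate}
\end{lemma}

\subsection{Sparse masks as power series}\label{sec:inverse}
An arbitrary sparse factorisation need not resemble a random walk. It may connect distant nodes, share one coordinate among all tokens, or rely on cancellations between huge entries. The next result shows that it still yields a power series.

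\begin{theorem}[Inverse theorem for sparse features]\label{thm:inverse}
Let $\kappa$ be a kernel, $s\ge1$ and $\eps>\err_r(\kappa,s)$. Then there is a real polynomial $g=\sum_k\alpha_k\lambda^k$ with $\|\kappa-g\|_\infty\le\eps$ and
\[
\sum_{k\ge1}|\alpha_k|\le\eps\sqrt s\quad\text{if }r=1,\qquad\qquad
|\alpha_k|\le10k\,\eps s\ \text{ for all }k\ge1\quad\text{if }r=2.
\]
\end{theorem}

\noindent\emph{Proof sketch.} The complete argument is in Apps.~\ref{app:structure} and~\ref{app:inverse}. If no such polynomial exists, some signed measure has small moments $m_j$ but correlates with $\kappa$. On a suitable graph of high girth, it gives a test matrix of small nuclear norm, whose entries are $m_j$ on nearby pairs at distance $j$. We delete the entries on which the approximation could correlate with this matrix. For $r=2$, a colouring argument controls distant pairs and widely shared coordinates. Every other coordinate can be replaced by one path out of each token that uses it, so that nearby tokens sharing the coordinate have paths that hit. The matrix recording these hits has small nuclear norm, so the deletion is cheap.

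\medskip
For one factor, the two directions already match. Define
\[
\mathcal K(\kappa,s)=\inf_{g=\sum_k\alpha_k\lambda^k}\Big\{\|\kappa-g\|_\infty+\frac1{\sqrt s}\sum_{k\ge1}|\alpha_k|\Big\},
\]
with the infimum over real polynomials.

\begin{corollary}[Optimal one-sided masks]\label{cor:one}
For a universal $C$, every kernel $\kappa$ and every $s\ge1$,
\[
\tfrac12\mathcal K(\kappa,s)\le\err_1(\kappa,s)\le C\,\mathcal K(\kappa,s).
\]
\end{corollary}
\begin{proof}
Thm.~\ref{thm:inverse} gives $\mathcal K\le2\eps$ for every $\eps>\err_1$. Conversely, given $g$, represent $\alpha_0\I$ exactly. If $s\ge2$, apply Lemma~\ref{lem:series}(i) to $g-\alpha_0$ with $t=s/2$. If $s<2$, omit $g-\alpha_0$, at a cost of at most $\sum_{k\ge1}|\alpha_k|$.
\end{proof}

\subsection{The bandwidth law: sharp rates for sparse features}\label{sec:law}
Call a kernel \emph{admissible} if it is non-constant and H\"older continuous at the two endpoints, i.e.\ $|\kappa(\lambda)-\kappa(\pm1)|=\mathcal O(|\lambda\mp1|^p)$ for some $p>0$. This is our main result.

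\begin{theorem}[Bandwidth law]\label{thm:main}
Let $\kappa$ be admissible, $r\in\{1,2\}$, $\delta\in(0,1)$ and $B=\frac{2r}{\pi}\log s$. For all sufficiently large $s$,
\begin{equation}\label{eq:law}
(1-\delta)\,E_\kappa\big((1+\delta)B\big)\ \le\ \err_r(\kappa,s)\ \le\ E_\kappa\big((1-\delta)B\big)+s^{-\delta/3}.
\end{equation}
Moreover, there are $c,C>0$ depending only on $\kappa$ such that, for large $s$ and all $0\le b\le B$,
\begin{equation}\label{eq:graded}
\frac c{\sqrt s}\ \le\ \err_r(\kappa,s)\ \le\ E_\kappa(b)+\frac{e^{C\sqrt{\log s}}}{\sqrt s}\sup_{0\le\xi\le b}e^{\pi\xi/(4r)}E_\kappa(\xi).
\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.} See Apps.~\ref{app:lower} and~\ref{app:upper} for the complete argument. Thm.~\ref{thm:inverse} gives an approximant of size roughly $\eps s^{r/2}$ on the disc, that is, on the strip $|\Im u|<\pi/4$. Its frequencies above $B$ are negligible because $e^{\pi B/4}=s^{r/2}$. For $r=2$ the size bound deteriorates near $\lambda=\pm1$, so we apply it at every scale and glue the results. For the upper bound, we expand $F$ in Gaussian wave packets. A packet of frequency $\xi$ is the $r$th power of a packet of frequency $\xi/r$. The latter has $\|\cdot\|_A$ at most about $e^{\pi|\xi|/(4r)}$, so Lemma~\ref{lem:series} applies to it.

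\medskip
Let $\theta(\kappa)$ be the supremum of the $\theta\in(0,1]$ for which $\kappa$ has a bounded holomorphic extension to $\Omega_\theta$, or $0$ if there is none. Let $\gamma_r(\kappa)=\sup\{\gamma\ge0:\err_r(\kappa,s)=\mathcal O(s^{-\gamma})\}$.

\begin{corollary}[Exact convergence exponents]\label{cor:exponent}
For every admissible kernel,
\[
\gamma_1(\kappa)=\tfrac12\theta(\kappa),\qquad\gamma_2(\kappa)=\min\big\{\theta(\kappa),\tfrac12\big\}.
\]
In particular, $\mathrm{poly}(1/\eps)$ nonzeros per token suffice for error $\eps$ on all graphs if and only if $\theta(\kappa)>0$.
\end{corollary}
\begin{proof}
If $0<\theta<\theta(\kappa)$, then (B2) gives $E_\kappa(b)=\mathcal O(e^{-\pi\theta b/4})$. Taking $b=B$ in Eq.~\ref{eq:graded} yields $\err_r\le s^{-\min\{r\theta,1\}/2+o(1)}$. Conversely, suppose $\err_r=\mathcal O(s^{-\gamma})$ with $\gamma>0$. Eq.~\ref{eq:graded} forces $\gamma\le1/2$. Eq.~\ref{eq:law} gives $E_\kappa(b)=\mathcal O(e^{-\pi\gamma b/(2r(1+\delta))})$ for every $\delta$. By (B3), $\theta(\kappa)\ge2\gamma/r$.
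\end{proof}

For kernels of finite smoothness, we even obtain the leading constant. Let $s_r(\eps)=\inf\{s\ge1:\err_r(\kappa,s)\le\eps\}$.

\begin{corollary}[Square-root law for non-smooth masks]\label{cor:kink}
Suppose $\kappa$ is admissible and $E_\kappa(b)\sim c_0b^{-p}$ with $c_0,p>0$. As $\eps\to0$,
\[
\log s_r(\eps)\sim\frac{\pi}{2r}\Big(\frac{c_0}\eps\Big)^{1/p},\qquad\text{and so}\qquad s_2(\eps)=s_1(\eps)^{1/2+o(1)}.
\]
For $\kappa(\lambda)=|\lambda|$ this holds with $p=1$ and $c_0=\beta$, where $\beta=0.2801\ldots$ is Bernstein's constant.
\end{corollary}
\begin{proof}
Letting $\delta\to0$ in Eq.~\ref{eq:law} gives $\err_r\sim c_0B^{-p}$, which we invert. By Bernstein's theorem, the uniform distance on $\R$ from $|u|$ to the entire functions of type at most $b$ is $\beta/b$ \citep{timan,varga}. The function $|\tanh u|-|u|$ has a Lipschitz derivative, so by Jackson's theorem its distance from the same space is $\mathcal O(b^{-2})$. Any uniform approximant of $|\tanh u|$ is bounded. Hence $E_\kappa(b)=\beta/b+\mathcal O(b^{-2})$.
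\end{proof}

\pg{Further comments on theoretical results}
The lower bounds use very large graphs of large degree, and particular families such as grids can be cheaper. They concern one or two sparse factors, so they do not apply to methods that multiply by $\W$ repeatedly. For $r=2$ we do not obtain a constant-factor formula like Cor.~\ref{cor:one}. If $E_\kappa$ decays irregularly, our bounds can be apart at individual $s$, although the exponents agree. Finally, we compare optimal operator-norm errors. We do not rank the entrywise variances of two specific GRF samplers.

\subsection{Algorithm and intuitive picture}\label{sec:alg}
Alg.~\ref{alg:main} summarises the construction of App.~\ref{app:upper}. A kernel that oscillates at frequency $\xi$ needs cancellations of size $e^{\pi\xi/4}$ between walks of different lengths. Sampling noise of size $s^{-1/2}$ destroys them once $\xi>(2/\pi)\log s$. With two factors, each side supplies half of the oscillation, and the cancellations take place before the factors are multiplied. Symmetric GRFs take a square root of the entire kernel, which may be less regular than the kernel itself. We take a square root of each wave packet, and this always halves the frequency.

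\begin{algorithm}[h]
\caption{Topological masking at optimal bandwidth}\label{alg:main}
\textbf{Input:} graph, admissible kernel $\kappa$, number of factors $r$, sparsity $s$, bandwidth $b\le B$.\\
\textbf{Output:} a mask with $r$ sparse factors attaining the upper bound in Eq.~\ref{eq:graded}.
\begin{algorithmic}[1]
\State \emph{Expand} $\kappa\approx\ell+\sum_{j=1}^Jc_jg_j^r$, with $\ell$ affine and $J=\mathcal O(\log^4s)$ wave packets $g_j$ (Eq.~\ref{eq:expansion}). This does not involve the graph.
\State \emph{Sparsify} $\ell(\W)$ to $\X_0$ and each $g_j(\W)$ to $\X_j$ by Lemma~\ref{lem:series}(i). Drop packets whose error bound exceeds $1$.
\State If $r=1$, \emph{return} $\Re(\X_0+\sum_jc_j\X_j)$.
\State If $r=2$, let $\bPhi=[\X_0,c_1\X_1,\dots,c_J\X_J]$ and $\bPsi=[\I,\X_1^\top,\dots,\X_J^\top]$. \emph{Return} the real features $[\Re\bPhi,-\Im\bPhi]$ and $[\Re\bPsi,\Im\bPsi]$.
\end{algorithmic}
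\end{algorithm}

Step 2 can instead use the walks of Eq.~\ref{eq:walk} on real and imaginary parts. By Lemma~\ref{lem:series}(ii), the same error then holds with high probability, with sparsity larger by a factor $\mathcal O(\log(Ns))$. The expected walk lengths are finite and independent of the graph.

\section{Examples}\label{sec:examples}
Table~\ref{tab:examples} applies Cor.~\ref{cor:exponent}. Diffusion kernels converge at the Monte Carlo rate, and no sparse features do better. The band-pass filter has poles at $\pm i\sigma$, so its Taylor series diverges on part of $[-1,1]$. It nevertheless has polynomially sparse features. For $\sigma=\sqrt2-1$, two-sided features still have exponent $1/2$, whereas one-sided masks have exponent $1/4$.

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\toprule
Mask & $\kappa(\lambda)$ & $\theta(\kappa)$ & One-sided $\gamma_1$ & Two-sided $\gamma_2$\\
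\midrule
Heat, $t>0$ & $e^{-t(1-\lambda)}$ & $1$ & $1/2$ & $1/2$\\
Fractional Laplacian, $p>0$ & $(1-\lambda)^p$ & $1$ & $1/2$ & $1/2$\\
Band-pass, $0<\sigma<1$ & $(1+\lambda^2/\sigma^2)^{-1}$ & $\frac4\pi\arctan\sigma$ & $\frac2\pi\arctan\sigma$ & $\min\{\frac4\pi\arctan\sigma,\frac12\}$\\
Absolute value & $|\lambda|$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents in the error rate $s^{-\gamma}$. In the last row, $\err_r\sim\pi\beta/(2r\log s)$.}\label{tab:examples}
\end{table}

\section{Conclusion}
The sparsity needed for a topological mask on general graphs is governed by its bandwidth in $\operatorname{artanh}\lambda$. Placing features on both queries and keys doubles the available bandwidth, and no choice of features does more. The same construction with $r\ge3$ factors reaches bandwidth $(2r/\pi)\log s$. Whether this is optimal remains open, as does the corresponding law at a fixed maximum degree.

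\section{Ethics and reproducibility}
This work is theoretical and uses no data or experiments. External results are stated where they are used, and all remaining proofs appear in App.~\ref{app:proofs}.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:series}}\label{app:series}
(i) Split the coefficients into four nonnegative sequences and rescale. It then suffices to treat $\alpha_k\ge0$ with $\sum_k\alpha_k=1$. Let $\mathbf D=\operatorname{diag}(d_i)$. The matrix $\mathbf D^{1/2}g(\W)\mathbf D^{1/2}$ is symmetric and nonnegative, with row sums $d_i$. Therefore $\mathbf L=\mathbf D^{1/2}(\I-g(\W))\mathbf D^{1/2}$ is a graph Laplacian, as observed by \citet{cheng}, and $\mathbf L\preceq2\mathbf D$.

For $0<\eta<1$, \citet{bss} give a Laplacian $\widetilde{\mathbf L}$ with $\mathcal O(N/\eta^2)$ nonzeros and $(1-\eta)\mathbf L\preceq\widetilde{\mathbf L}\preceq(1+\eta)\mathbf L$. Then $\X=\I-\mathbf D^{-1/2}\widetilde{\mathbf L}\mathbf D^{-1/2}$ has error at most $2\eta$. This proves the claim for $t$ above a universal constant. For smaller $t$, take $\X=0$.

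(ii) Write $K=\|g\|_A$, $\mathbf P_{ij}=a_{ij}/d_i$ and $c_{ij}=\sqrt{d_id_j}/(d_i+d_j)$. Reversibility gives $c_{ij}(\mathbf P^k_{ij}+\mathbf P^k_{ji})=\W^k_{ij}$, so $\widehat\X$ is unbiased. Each summand has norm at most $K/n$, and its square is diagonal. With $\mathbf Q=\sum_k|\alpha_k|\mathbf P^k/K$, the expected squares sum to a diagonal matrix with $i$th entry
\[
\frac{K^2}n\Big(\mathbf Q_{ii}+\sum_{j\ne i}(\mathbf Q_{ij}+\mathbf Q_{ji})c_{ij}^2\Big)
=\frac{K^2}n\Big(\mathbf Q_{ii}+\sum_{j\ne i}\frac{d_i\mathbf Q_{ij}}{d_i+d_j}\Big)\le\frac{K^2}n.
\]
For independent centred symmetric summands of norm at most $L$ and total variance of norm at most $\sigma^2$, the matrix Bernstein inequality bounds the probability of deviation $x$ by $2N\exp(-x^2/(2\sigma^2+2Lx/3))$ \citep{tropp}. Take $L=2K/n$, $\sigma^2=K^2/n$ and $x=\eta K$. \qed

\subsection{The structure of arbitrary sparse features}\label{app:structure}
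Our first lemma bounds the entries of a product without bounding those of its factors.

\begin{lemma}[Colouring]\label{lem:colour}
Let $\T=\bPhi\bPsi^\top\in\R^{N\times N}$, where every row of $\bPhi$ and $\bPsi$ has at most $t$ nonzeros. Let $S(x,y)=\{h:\bPhi_{xh}\bPsi_{yh}\ne0\}$. For every set $S$ of coordinates,
\begin{equation}\label{eq:colour1}
\sum_{(x,y):\,S(x,y)\subseteq S}\T_{xy}^2\le4^t|S|\,\|\T\|^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:colour2}
\sum_{x,y}|\T_{xy}|\le4^t\sqrt t\,N\|\T\|.
\end{equation}
\end{lemma}
\begin{proof}
Colour the coordinates outside $S$ red or blue, independently and uniformly. Keep row $x$ of $\T$ if row $x$ of $\bPhi$ uses no blue coordinate. Keep column $y$ if row $y$ of $\bPsi$ uses no red coordinate. Only coordinates in $S$ contribute to the retained submatrix. It therefore has rank at most $|S|$ and squared Frobenius norm at most $|S|\|\T\|^2$. A pair with $S(x,y)\subseteq S$ imposes at most $2t$ compatible colour constraints, so it is retained with probability at least $4^{-t}$. Taking expectations gives Eq.~\ref{eq:colour1}.

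Now group the pairs by the value $S$ of $S(x,y)$, noting that $|S|\le t$. Let $n_S$ and $n'_S$ count the rows of $\bPhi$ and $\bPsi$ whose supports contain $S$. The group has at most $n_Sn'_S$ pairs. By Eq.~\ref{eq:colour1} and Cauchy--Schwarz, it contributes at most $\sqrt{n_Sn'_S}\,2^t\sqrt t\,\|\T\|$. Both $\sum_Sn_S$ and $\sum_Sn'_S$ are at most $2^tN$, which gives Eq.~\ref{eq:colour2}.
\end{proof}

The second lemma replaces shared coordinates by paths that hit. For a set $U$ of ordered pairs, $\mathbf 1_U$ denotes its indicator matrix.

\begin{lemma}[Hitting]\label{lem:hit}
Let $D\ge2$, $R\ge1$ and $s\ge1$. Consider a $d$-regular graph on $N$ nodes with girth greater than $D^2R$. Let $(V_h)$ be sets of nodes with $|V_h|\le D$ and $\sum_h|V_h|\le2sN$. For each $1\le j\le R$, there is a set $U_j$ of ordered pairs at distance $j$ that contains every such pair in $\bigcup_hV_h\times V_h$ and satisfies
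\[
|U_j|\le4sN(d-1)^{j-1},\qquad\|\mathbf 1_{U_j}\|_*\le10jsN.
\]
\end{lemma}
\begin{proof}
The girth exceeds $2R$, so every non-backtracking walk of length at most $R$ is the unique geodesic between its endpoints.

\emph{Paths.} For each $h$, take $V_h$ together with all geodesics of length at most $R$ between its members. This subgraph has at most $D^2R$ edges, so it is a forest. Root each component, and give each $x\in V_h$ the path from $x$ to its root. Let $\mathcal P$ be the set of all prefixes of these paths of length at most $R$, together with all $N$ paths of length zero. It is closed under taking prefixes, and has at most $2sN$ paths of each length.

For a geodesic $(x_0,\dots,x_j)$, let $p$ be the largest index with $(x_0,\dots,x_p)\in\mathcal P$. Let $q$ be the smallest index with $(x_j,\dots,x_q)\in\mathcal P$. Put $(x_0,x_j)$ in $U_j$ if $q\le p$. If both endpoints lie in some $V_h$, the geodesic lies in the corresponding forest. Its node $x_a$ nearest to the root then has $q\le a\le p$, so the pair is in $U_j$.

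\emph{Size.} If $q\le p$, then $(x_0,x_1)$ or $(x_j,x_{j-1})$ belongs to $\mathcal P$. A directed edge begins at most $(d-1)^{j-1}$ geodesics of length $j$. This gives the bound on $|U_j|$.

\emph{Nuclear norm.} Choose two lengths, and label the paths in $\mathcal P$ of each length so that the label determines the last node. Sum $\boldsymbol e_x\boldsymbol e_y^\top$ over pairs of equally labelled paths, one of each length, where $x$ and $y$ are their first nodes. Call the result a \emph{matching matrix}. Distinct paths with the same length and last node have distinct first nodes. So a label $z$, carried by $n_z$ and $n'_z$ paths on the two sides, contributes an all-ones $n_z\times n'_z$ block. The nuclear norm of a matching matrix is thus at most $\sum_z\sqrt{n_zn'_z}\le2sN$.

A nonempty interval has one more node than it has edges, so
\[
\mathbb I(q\le p)=\sum_{a=0}^j\mathbb I(q\le a\le p)-\sum_{a=0}^{j-1}\mathbb I(q\le a,\ a+1\le p).
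\]
View each term as a matrix indexed by $(x_0,x_j)$, equal to zero on pairs not at distance $j$. A term of the first sum counts pairs of paths in $\mathcal P$, of lengths $a$ and $j-a$, that end at the same node but not along the same edge. It is the matching matrix for `last node' minus the one for `last directed edge', the latter being absent if $a\in\{0,j\}$. A term of the second sum counts pairs of paths, of lengths $a+1$ and $j-a$, whose last edges are reverses of each other. This is a single matching matrix. In total, $\|\mathbf 1_{U_j}\|_*\le(3j+2)\cdot2sN\le10jsN$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:inverse}}\label{app:inverse}
We first prove the dual statement.

\begin{lemma}[Moment inequalities]\label{lem:moment}
Let $\nu$ be a signed measure on $[-1,1]$ with total variation $1$ and moments $m_j=\int\lambda^j\dd\nu$. Suppose $m_0=0$. For every kernel $\kappa$ and $s\ge1$,
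\begin{align}
\Big|\int\kappa\dd\nu\Big|&\le\err_1(\kappa,s)\Big(1+\sqrt s\sup_j|m_j|\Big),\label{eq:m1}\\
\Big|\int\kappa\dd\nu\Big|&\le\err_2(\kappa,s)\Big(1+2\sqrt s\,|m_1|+10s\sum_{j\ge2}j|m_j|\Big),\label{eq:m2}
\end{align}
the second whenever the sum converges.
\end{lemma}
\begin{proof}
Both sides are continuous in $\kappa$ for the uniform norm. We may therefore assume that $\kappa$ is a polynomial, of degree $k$ and with $\|\kappa\|_A=K$.

\pg{The graph}
We use the $\mathbb Z/2$-homology cover, following \citet{ags}. For $d\ge3$ and an integer $\Gamma>2k$, take a connected simple $d$-regular graph of girth at least $\Gamma$ \citep{erdos}, and fix a base node. For each walk from that node, record the set of edges used an odd number of times. These sets are the nodes of our graph. A set determines the endpoint of its walk. Join it to the $d$ sets obtained by toggling an edge at that endpoint. The resulting graph covers the original, so it is $d$-regular with girth at least $\Gamma$. Let $N$ be its number of nodes.

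Let $\rho(x,y)=|x\triangle y|$, so that $\rho\le\operatorname{dist}$. If $0<\rho(x,y)<\Gamma$, then $x\triangle y$ is a forest whose only nodes of odd degree are the endpoints of $x$ and $y$. It is therefore a path between them, and following it leads from $x$ to $y$. Hence
\[
\min\{\rho,\Gamma\}=\min\{\operatorname{dist},\Gamma\}.
\]

\pg{The test matrix}
For $|\lambda|\le1$, the matrix $[\lambda^{\rho(x,y)}]$ is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\lambda\\\lambda&1\end{smallmatrix}\right)$. It is positive semidefinite with trace $N$. Integrating against $\nu$ gives
\[
\Z_{xy}=m_{\rho(x,y)},\qquad\|\Z\|_*\le N,\qquad|\Z_{xy}|\le1,\qquad\Z_{xx}=0.
\]
Let $\M=\kappa(\W)$. Its rows and columns have $\ell_1$ norm at most $K$. Since $\Gamma>2k$, transition probabilities for up to $k$ steps agree with those on the $d$-regular tree, where they are constant on spheres. A walk of length $i\le k$ ends at distance $i$ unless it backtracks, which has probability at most $k/d$. These two observations give
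\begin{equation}\label{eq:tree}
|\M_{xy}|\le\frac K{d(d-1)^{j-1}}\ \text{ if }\operatorname{dist}(x,y)=j\ge1,\qquad
\Big|\frac{\langle\Z,\M\rangle}N-\int\kappa\dd\nu\Big|\le\frac{2kK}d.
\end{equation}

\pg{One factor}
Let $\eps>\err_1(\kappa,s)$, and choose an $s$-sparse $\T$ with $\|\M-\T\|\le\eps$. Obtain $\Z'$ from $\Z$ by zeroing the entries in the support of $\T$. Then
\[
\|\Z-\Z'\|_*\le\sqrt N\|\Z-\Z'\|_F\le N\sqrt s\sup_j|m_j|,\qquad|\langle\Z-\Z',\M\rangle|\le sNK/d.
\]
Also $|\langle\Z',\M\rangle|=|\langle\Z',\M-\T\rangle|\le\eps\|\Z'\|_*$. Combining these with Eq.~\ref{eq:tree} and letting $d\to\infty$ proves Eq.~\ref{eq:m1}.

\pg{Two factors}
Let $\eps>\err_2(\kappa,s)$, and let $\Lambda$ be the bracket in Eq.~\ref{eq:m2}. Fix integers $t\ge1$, $R>k$, $d\ge3$ and $D\ge2$, and take $\Gamma>D^2R$. Choose $s$-sparse factors such that $\T=\bPhi\bPsi^\top$ has $\|\M-\T\|\le\eps$. Then $\|\T\|\le K+\eps$.

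Call a node \emph{heavy} if its row in $\bPhi$ or $\bPsi$ has more than $t$ nonzeros. Let $V_h$ be the set of nodes using coordinate $h$ in either factor, and call $h$ \emph{large} if $|V_h|>D$. There are at most $2sN/t$ heavy nodes and $2sN/D$ large coordinates. Apply Lemma~\ref{lem:hit} to the coordinates that are not large. Define $\Z'$ by taking
\[
\Z-\sum_{j=1}^Rm_j\mathbf 1_{U_j}
\]
and zeroing the rows and columns of heavy nodes. Zeroing rows and columns does not increase the nuclear norm. Using $\|\mathbf 1_{U_1}\|_*\le\sqrt{N|U_1|}\le2\sqrt sN$, and Lemma~\ref{lem:hit} for $j\ge2$, we get $\|\Z'\|_*\le\Lambda N$. Hence
\begin{equation}\label{eq:a}
|\langle\Z',\M-\T\rangle|/N\le\eps\Lambda.
\end{equation}
The matrix $\Z-\Z'$ is the restriction of $\Z$ to the heavy rows, the heavy columns and the sets $U_j$. By the $\ell_1$ bound on $\M$, Eq.~\ref{eq:tree} and the bound on $|U_j|$,
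\begin{equation}\label{eq:b}
|\langle\Z-\Z',\M\rangle|/N\le4sK/t+4sKR/d.
\end{equation}
It remains to bound $\langle\Z',\T\rangle$. We may zero the heavy rows of both factors, which does not increase $\|\T\|$, and then use Lemma~\ref{lem:colour}. A pair at distance greater than $R$ has $\rho>R$, and Eq.~\ref{eq:colour2} controls all such pairs. There are at most $NRd^R$ pairs at distances $1,\dots,R$. If $\Z'$ is nonzero on one of them, the pair lies in no $U_j$, so it shares only large coordinates. To these pairs we apply Cauchy--Schwarz and Eq.~\ref{eq:colour1}, with $S$ the set of large coordinates. Altogether,
\begin{equation}\label{eq:c}
|\langle\Z',\T\rangle|/N\le(K+\eps)\Big(4^t\sqrt t\,\sup_{j>R}|m_j|+2^t\sqrt{2sRd^R/D}\Big).
\end{equation}
So $|\int\kappa\dd\nu|$ is at most $2kK/d$ plus the right-hand sides of Eqs.~\ref{eq:a}--\ref{eq:c}. This inequality no longer involves the graph or the factors. Let $D\to\infty$, then $d\to\infty$, then $R\to\infty$, then $t\to\infty$. Since $m_j\to0$, only $\eps\Lambda$ survives. This proves Eq.~\ref{eq:m2}.
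\end{proof}

To deduce Thm.~\ref{thm:inverse}, let $\mathcal C$ be the convex set of real polynomials obeying its coefficient constraint. Suppose $\mathcal C$ misses the open ball of radius $\eps$ about $\kappa$ in $C[-1,1]$. The Hahn--Banach and Riesz theorems give a measure $\nu$ of total variation $1$ with
\[
\int\kappa\dd\nu\ge\eps+\sup_{g\in\mathcal C}\int g\dd\nu.
\]
The supremum is finite and $\alpha_0$ is unconstrained, so $m_0=0$. The supremum then equals $\eps\sqrt s\sup_j|m_j|$ for $r=1$, and $10\eps s\sum_jj|m_j|$ for $r=2$. As $\eps>\err_r(\kappa,s)$, this contradicts Lemma~\ref{lem:moment}. \qed

\subsection{Proof of Thm.~\ref{thm:main}: lower bounds}\label{app:lower}
Implied constants in this section may depend on $\kappa$ and $\delta$.

\pg{Rescaling the spectrum}
For $|\lambda_0|<1$, let $\eta=1-|\lambda_0|$ and $\widetilde\kappa(y)=\kappa(\lambda_0+\eta y)$. We claim that
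\begin{equation}\label{eq:rescale}
\err_2(\widetilde\kappa,2s)\le\err_2(\kappa,s).
\end{equation}
Given a graph, take two copies with weights $\eta a_{ij}$, and join the copies of node $i$ with weight $|\lambda_0|d_i$. The new normalised adjacency matrix is
\[
\W'=\begin{pmatrix}\eta\W&|\lambda_0|\I\\|\lambda_0|\I&\eta\W\end{pmatrix}.
\]
Let $\mathbf J=2^{-1/2}[\I,\pm\I]$, using the sign of $\lambda_0$ (either sign if $\lambda_0=0$). Then $\mathbf J\mathbf J^\top=\I$ and $\W'\mathbf J^\top=\mathbf J^\top(\lambda_0\I+\eta\W)$, so $\mathbf J\kappa(\W')\mathbf J^\top=\widetilde\kappa(\W)$. If $\bPhi,\bPsi$ are $s$-sparse factors on the new graph, then $\mathbf J\bPhi,\mathbf J\bPsi$ are $2s$-sparse and have no larger error. This proves the claim.

\pg{The Monte Carlo floor}
Apply Eq.~\ref{eq:m2} to $\widetilde\kappa$, with sparsity $2s$ and $\nu=(\delta_y-\delta_0)/2$, where $0<|y|\le1/(2\sqrt s)$. Here $m_j=y^j/2$ for $j\ge1$, so the bracket is at most $17$. By Eq.~\ref{eq:rescale},
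\[
|\kappa(\lambda_0+\eta y)-\kappa(\lambda_0)|\le34\,\err_2(\kappa,s).
\]
Fix two points of $(-1,1)$ at which $\kappa$ differs. They are joined by $\mathcal O(\sqrt s)$ such steps. Hence $\err_1\ge\err_2\ge c/\sqrt s$, which is the lower bound in Eq.~\ref{eq:graded}.

\pg{One factor}
Take $\eps>\err_1(\kappa,s)$ and $g$ from Thm.~\ref{thm:inverse}. On $|\Im u|<\pi/4$ we have $|g(\tanh u)-\alpha_0|\le\eps\sqrt s$. By (B2),
\[
E_\kappa((1+\delta)B)\le\eps+\mathcal O\big(\eps\sqrt s\,e^{-\pi(1+\delta)B/4}\big)=\eps\big(1+\mathcal O(s^{-\delta/2})\big).
\]
Letting $\eps\downarrow\err_1$ gives the lower bound in Eq.~\ref{eq:law}.

\pg{Two factors: local approximants}
Take $\eps>\err_2(\kappa,s)$. Fix $0<a'<a<\pi/4$ with $(1+\delta)a'>\pi/4$, and put $w=2\sqrt{\log s}\ge1$. We claim that, for every integer $n$, there is a polynomial in $\tanh u$, denoted $G_n(u)$, such that on the rectangle $|\Re u-n|\le2w$, $|\Im u|\le a$,
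\begin{equation}\label{eq:local}
|G_n(u)|\le K:=\eps s\,e^{\mathcal O(w)},\qquad|F(u)-G_n(u)|\le\eps\ \text{ if $u$ is real}.
\end{equation}
Here $K$ does not depend on $n$.

Suppose $n\ge0$; the other case is its mirror image. Let $A=2/\cos2a$, $\eta=\min\{1,Ae^{-2(n-2w)}\}$, $\lambda_0=1-\eta$ and $y(u)=(\tanh u-\lambda_0)/\eta$. Then
\[
\Xi:=\frac{1+y}{1-y}=\eta e^{2u}-(1-\eta),\qquad1-|y|^2=\frac{4\Re\Xi}{|1+\Xi|^2}.
\]
On the rectangle, $|\Xi|\le1+Ae^{8w}$. If $\eta<1$, then $\Re\Xi\ge A\cos2a-1=1$. If $\eta=1$, then $\Re\Xi\ge e^{-4w}\cos2a$. In both cases $1-|y|\ge e^{-\mathcal O(w)}$.

By Eq.~\ref{eq:rescale} and Thm.~\ref{thm:inverse}, there is a polynomial $g$ with $\|\widetilde\kappa-g\|_\infty\le\eps$ and $|\alpha_k|\le20k\eps s$ for $k\ge1$. For $|y|<1$ it satisfies
\[
|g(y)|\le\|\kappa\|_\infty+\eps+\frac{20\eps s}{(1-|y|)^2}.
\]
The floor gives $\eps s\ge c$, so $G_n(u)=g(y(u))$ obeys Eq.~\ref{eq:local}.

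\pg{Two factors: gluing}
For $v\in\R$, let $H_v(z)=\pi^{-1/2}G_{\lfloor v\rfloor}(z)e^{-(z-v)^2}$. Let $Q_v$ be the rectangle $|\Re z-v|\le w$, $|\Im z|\le a$. Let $\partial_v$ be the two horizontal sides of its positively oriented boundary. For $|\Im z|<a'$, define
\[
\widetilde H_v(z)=\frac1{2\pi i}\int_{\partial_v}H_v(\zeta)\frac{e^{-(\zeta-z)^2}}{\zeta-z}\dd\zeta,\qquad\widetilde G(z)=\int_\R\widetilde H_v(z)\dd v.
\]
Since $|\zeta-z|\ge a-a'$, we have $|\widetilde H_v(z)|=\mathcal O(Ke^{-(v-\Re z)^2/2})$. So $\widetilde G$ is holomorphic and $\mathcal O(K)$ on this strip.

Let $u$ be real with $|u-v|\ne w$. By Cauchy's formula, the integral over the full boundary of $Q_v$ equals $H_v(u)\,\mathbb I(|u-v|<w)$. The two vertical sides contribute at most
\[
\mathcal O(Ke^{-w^2})\sum_\pm\omega(v\pm w-u),\qquad\text{where}\quad\omega(x)=e^{-x^2}\int_{-a}^a\frac{\mathrm dy}{|x+iy|}.
\]
The function $\omega$ has only a logarithmic singularity and is integrable on $\R$. Integrating over $v$ gives
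\[
\widetilde G(u)=\int_{u-w}^{u+w}H_v(u)\dd v+\mathcal O(Ke^{-w^2}).
\]
By Eq.~\ref{eq:local}, the integral is within $\eps+\mathcal O(e^{-w^2})$ of $F(u)$. As $e^{-w^2}=s^{-4}$ and $\eps\ge c/\sqrt s$, we obtain $\sup_\R|F-\widetilde G|\le(1+o(1))\eps$. Finally, (B2) applied to $\widetilde G$ gives
\[
E_\kappa((1+\delta)B)\le(1+o(1))\eps+\eps s\,e^{\mathcal O(w)}s^{-4(1+\delta)a'/\pi}=(1+o(1))\eps.
\]
The $o(1)$ is uniform in $\eps$, so we may let $\eps\downarrow\err_2$. \qed

\subsection{Proof of Thm.~\ref{thm:main}: upper bounds}\label{app:upper}
The upper bound in Eq.~\ref{eq:law} follows from Eq.~\ref{eq:graded} with $b=(1-\delta)B$, because then $e^{\pi b/(4r)}=s^{(1-\delta)/2}$. We prove Eq.~\ref{eq:graded}. Implied constants now depend only on $\kappa$.

\pg{Localising}
Let $\ell$ be the affine function that agrees with $\kappa$ at $\pm1$, and let $F_0(u)=\ell(\tanh u)$. By admissibility, $F-F_0$ decays exponentially. Choose $L=C_0\log s$, with $C_0\ge4$ large enough that $|F-F_0|=\mathcal O(1/s)$ for $|u|\ge L/2$. Put $\tau=1/\log s$, $w=2\sqrt{\log s}$, $\mathcal L=\tau\mathbb Z\cap[-L,L]$ and
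\[
\chi(u)=\frac\tau{\sqrt\pi}\sum_{v\in\mathcal L}e^{-(u-v)^2}.
\]
By Poisson summation, the same expression summed over all of $\tau\mathbb Z$ is $1+\mathcal O(e^{-\pi^2/\tau^2})$. So $0\le\chi\le1+\mathcal O(1/s)$ everywhere, and $\chi=1+\mathcal O(1/s)$ for $|u|\le L/2$.

Let $G_b\in\mathcal B_b$ be a real best approximant to $F$, so that $\sup_\R|G_b|\le2\|\kappa\|_\infty$. Set $H=G_b-F_0$. Then, on $\R$,
\begin{equation}\label{eq:localise}
|F-F_0-\chi H|=|\chi(F-G_b)+(1-\chi)(F-F_0)|\le E_\kappa(b)+\mathcal O(1/s).
\end{equation}

\pg{Expanding in wave packets}
Define
\[
\psi_{v,\xi}(u)=e^{-(u-v)^2/2+i\xi(u-v)},\qquad c(v,\xi)=\int_\R H(u)\,\overline{\psi_{v,\xi}(u)}\dd u.
\]
The function $H(u)e^{-(u-v)^2/2}$ is Schwartz, so Poisson summation gives
\[
\frac\tau{2\pi}\sum_{\xi\in\tau\mathbb Z}c(v,\xi)e^{i\xi(u-v)}=\sum_{k\in\mathbb Z}H(u+2\pi k/\tau)\,e^{-(u-v+2\pi k/\tau)^2/2}.
\]
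Multiply by $\tau\pi^{-1/2}e^{-(u-v)^2/2}$ and sum over $v\in\mathcal L$. The terms with $k=0$ give $\chi H$. The others total $\mathcal O(Le^{-\pi^2/\tau^2})$, since $x^2+(x+y)^2\ge y^2/2$.

We bound $c(v,\xi)$ by moving the line of integration to $\Im u=-y\operatorname{sign}\xi$. With $y=1$, the contribution of $F_0$ is $\mathcal O(e^{-|\xi|})$. For $b'\le|\xi|$, take $y=|\xi|-b'$ and use (B1). This shows that the corresponding integral of $G_{b'}$ is $\mathcal O(e^{-(|\xi|-b')^2/2})$. If $|\xi|>b+w$, use $b'=b$. If $w\le|\xi|\le b+w$, use $b'=|\xi|-w$ together with $\sup_\R|G_b-G_{b'}|\le2E_\kappa(b')$. If $|\xi|<w$, use $c(v,\xi)=\mathcal O(1)$ and $E_\kappa(0)>0$. In all cases,
\begin{equation}\label{eq:coef}
|c(v,\xi)|=\mathcal O\Big(E_\kappa\big((|\xi|-w)_+\big)\,\mathbb I(|\xi|\le b+w)+e^{-|\xi|}+s^{-2}\Big).
\end{equation}
For $|\xi|>L$, the bound $\mathcal O(e^{-|\xi|}+e^{-(|\xi|-b)^2/2})$ shows that all these frequencies together contribute $\mathcal O(1/s)$. With Eq.~\ref{eq:localise},
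\begin{equation}\label{eq:expansion}
\sup_\R\Big|F-F_0-\frac{\tau^2}{2\pi^{3/2}}\sum_{v,\xi\in\mathcal L}c(v,\xi)\psi_{v,\xi}\Big|\le E_\kappa(b)+\mathcal O(1/s).
\end{equation}
The sum has $J=\mathcal O(\log^4s)$ terms.

\pg{Taking roots}
Each packet equals $g(\tanh u)^r$, where
\[
g(\lambda)=\exp\Big(\frac{-(u-v)^2/2+i\xi(u-v)}r\Big),\qquad u=\operatorname{artanh}\lambda,\qquad g(\pm1)=0.
\]
We have $|g|\le1$ on $[-1,1]$. Because of the Gaussian decay in $\Re u$, $g$ and all its derivatives extend continuously to the closed unit disc. Hardy's inequality states that the Taylor coefficients of such a function satisfy $\sum_{k\ge1}|\alpha_k|\le\frac12\oint|g'(\lambda)||\mathrm d\lambda|$, integrating over the unit circle \citep{duren}. Changing variables to $u$,
\[
\|g\|_A\le1+\frac12\sum_\pm\int_{\Im u=\pm\pi/4}\Big|\frac{\mathrm dg}{\mathrm du}\Big|\,|\mathrm du|=\mathcal O\big((1+|\xi|)e^{\pi|\xi|/(4r)}\big),
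\]
uniformly in $v$. The same inequality for $g'$ gives $\sum_kk|\alpha_k|<\infty$, which is the claim about walk lengths in Sec.~\ref{sec:alg}.

\pg{Assembling the features}
Apply Lemma~\ref{lem:series}(i) to each $g$ with $t=s/(4J)$. This gives $\X$ with error at most $\eta=C\|g\|_A/\sqrt t$. If $\eta>1$, replace $\X$ by zero. Since $\|g(\W)\|\le1$, in both cases
\begin{equation}\label{eq:packet}
\|g(\W)^r-\X^r\|\le3\min\{1,\eta\}.
\end{equation}
Also approximate $\ell(\W)$ by an $(s/2)$-sparse $\X_0$, with error $\mathcal O(s^{-1/2})$. Combine these matrices as in Alg.~\ref{alg:main}, with the coefficients of Eq.~\ref{eq:expansion}. Each resulting real factor has at most $(s/2+2Jt)N=sN$ nonzeros. Taking the real part does not increase the error, because $\kappa(\W)$ is real.

By continuity, Eq.~\ref{eq:expansion} holds on all of $[-1,1]$ in the variable $\lambda$, so it holds for $\W$ in operator norm. Multiply Eq.~\ref{eq:coef} by Eq.~\ref{eq:packet} and sum over the $J$ packets. The first term of Eq.~\ref{eq:coef} contributes at most
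\[
\frac{(\log s)^{\mathcal O(1)}e^{\pi w/4}}{\sqrt s}\sup_{0\le\xi\le b}e^{\pi\xi/(4r)}E_\kappa(\xi).
\]
The second contributes at most $(\log s)^{\mathcal O(1)}/\sqrt s$, as $\pi/4<1$. The third contributes $\mathcal O(Js^{-2})$. The supremum is at least $E_\kappa(0)>0$, so all the remaining errors other than $E_\kappa(b)$ are absorbed into the first contribution. This proves Eq.~\ref{eq:graded}. \qed

\section{Extended discussion on related work}\label{app:related}
\begin{enumerate}
\item \textbf{Graph random features} \citep{choromanski2023,reid2023,reid2024}. These are the closest works. They introduce the estimators, the factorisation through a square root of the kernel, and the application to linear attention. Their guarantees are upper bounds for particular samplers of convergent power series. \citet{grfpp} take higher roots in order to multiply more factors. We take roots separately for each wave packet, and prove that the resulting rate is optimal among all two-factor methods.

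\item \textbf{Sparse approximation of matrix functions} \citep{benzi,frommer}. Off-diagonal decay gives approximations with $\mathcal O(N)$ nonzeros on graphs of bounded degree, with constants depending on the growth of the graph. Spectral sparsification removes this dependence for nonnegative combinations of walks \citep{bss,cheng}, which is the content of Lemma~\ref{lem:series}(i). The weights in Eq.~\ref{eq:walk} are an instance of the balance heuristic of \citet{veach}.

\item \textbf{Local estimation with random walks.} \citet{cksv} estimate the spectrum of a graph with $\exp(\mathcal O(1/\eps))$ walks. \citet{jin} prove a matching bound for non-adaptive walks, using spectra with nearly equal moments, and relate it to the size of polynomial coefficients. Lemma~\ref{lem:moment} exploits the same obstruction. The norm $\|g\|_A$ also appears in the entrywise estimators of \citet{montanaro}, and square-root savings from searching at both ends are familiar from \citet{lofgren}. These results concern the cost of discovering information about a graph. Our lower bounds hold when the graph is fully known.

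\item \textbf{Depth-two linear circuits.} A two-sided mask is a linear circuit of depth two. Lower bounds for these are known from connectivity \citep{rt}, under bounded coefficients \citep{nisan}, and from algebraic properties of the entries \citep{kumar}. \citet{ye} derives polynomially superlinear bounds for exact computation of the Walsh--Hadamard matrix, conditional on another recent theorem. We need approximate computation, unbounded coefficients and a sharp dependence on the kernel. Separating coordinates by their degree is standard in this literature, and Lemma~\ref{lem:colour} is in the spirit of colour-coding \citep{alon}. Because $N\to\infty$ at fixed $s$, our results do not imply circuit lower bounds of the form $N^{1+\Omega(1)}$.

\item \textbf{Harmonic analysis and approximation theory.} Positive definiteness of $\lambda^{\operatorname{dist}}$ on trees goes back to \citet{haagerup}. The finite graphs that inherit it locally, and the agreement of the two metrics below the girth, are due to \citet[Prop.~3.11]{ags}. The quantity $\mathcal K$ is a Peetre $K$-functional, and \citet{pisier} studies a related interpolation between regular and bounded operators. The change of variable and the lenses $\Omega_\theta$ are classical in sinc approximation \citep{stenger}, and Eq.~\ref{eq:expansion} is a Gabor expansion.
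\end{enumerate}

\end{document}
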